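# The Worst-Case Price of Indivisibility in Multiple-Arrival Multiple-Deadline Energy Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-Arrival Multiple-Deadline (MAMD) energy services have an efficient competitive equilibrium when the consumers form a continuum. We determine how much of this efficiency survives with finitely many consumers whose orders are indivisible. The supply profile is arbitrary but known in advance. Each consumer receives at most one order from a finite list with arbitrary nonnegative values. Let $B$ be the smallest positive supply divided by the largest permitted power level. For $B\ge1$, we give a truthful-in-expectation mechanism that runs in expected polynomial time and never exceeds the supply. In expectation it attains a universal constant fraction of the continuum welfare, and also a fraction $1-O(1/\sqrt B)$. Neither bound depends on the horizon or on slack in the time windows. The rate is optimal: some markets, with horizons exponential in $B$, must lose a fraction $\Omega(1/\sqrt B)$, and for each fixed integer $B$ a loss of this order is NP-hard to avoid. For $B<1$, the worst-case fraction is $\Theta(1/\log(2/B))$, measured against a continuum in which no consumer draws more than the supply of a slot.

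## 1 Introduction

A load that can wait, pause and resume helps a power system absorb renewable generation. Differentiated energy services turn this flexibility into a product. Nayyar et al. [2,3] introduced services specified by a duration, and Chen, Qiu and Varaiya [4] added deadlines. Mo, Chen, Qiu and Varaiya [1] studied MAMD services, which specify a duration, an arrival time and a deadline. They characterized adequate supplies by a structure tensor and proved that a forward market has an efficient competitive equilibrium.

That theorem concerns a continuum of price takers, an assumption made in [1] to avoid packing problems and restrictions on utilities. An actual market has finitely many consumers. They may misreport their needs, and a partly delivered order may be worthless to them. The equilibrium results for finitely many consumers in [2] assume one common window and one common utility, which is convex or concave. Many related charging problems are NP-hard [5]. This leaves open whether the continuum equilibrium is a reliable guide to a finite market.

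General tools give bounds that deteriorate with the number $n$ of time slots. A Shapley–Folkman argument [6] leaves up to $n$ consumers with fractional orders. Independent rounding [7] loses a fraction of order $\sqrt{\log n/B}$. Bounds free of $n$ are known for special cases.

- Jain et al. [8] assume constant capacity, a common arrival time and slack windows.
- Kalyanasundaram and Pruhs [9] obtain a constant factor for unit-power jobs under constant capacity.
- Chekuri, Mydlarz and Shepherd [10] lose $O(1/\sqrt B)$ when each consumer wants one fixed interval.
- Im, Li and Moseley [11] lose $O(\sqrt{\log B/B})$ for nonpreemptive jobs on $B$ identical machines.

Chawla et al. [12] study posted prices in a related large market with stochastic demand.

In this paper, the supply may vary arbitrarily, the windows may be tight, and each consumer may list alternative orders. We show that every feasible continuum allocation, scaled by a factor $\rho(B)$, is exactly the mean of a lottery over feasible indivisible allocations. For $B\ge1$, this factor is at least a universal constant and at least $1-O(1/\sqrt B)$. It yields a truthful-in-expectation mechanism with the same welfare guarantee. We then prove that the rate $1/\sqrt B$ cannot be improved over all horizons, either relative to the continuum or, unless P = NP, by a polynomial-time approximation algorithm. To our knowledge, neither the constant factor nor the optimal rate was known for this model. The constants in our proofs are large and have not been optimized.

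The proof has three main steps. First, a quadratic program makes all orders rank the slots in one common way, so that each order is described by a rectangle in a plane. Second, we round these rectangles in repeated passes. Risky decisions are postponed to later passes, which accept a higher loss rate and use less spare supply. This removes the logarithm from the rate. Third, a martingale argument on nested markets gives the matching lower bounds.

Several ingredients are borrowed. Our covering lists are a simple form of shallow cuttings [13]. Ordering objects by how few lists they meet follows Varadarajan [14] and Ene, Har-Peled and Raichel [15]. Rounding one binary digit at a time is as in [16], and the repeated passes resemble partial coloring [17]. The passage from rounding to a mechanism is due to Carr and Vempala [18] and Lavi and Swamy [19]. Nested interval constructions were used for hardness by Chuzhoy and Naor [20].

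Section 2 describes the model and the common ranking of slots. Section 3 develops the rounding. Section 4 implements the forward market, and Section 5 constructs worst-case markets. Section 6 concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The indicator of an assertion is $\mathbb 1(\cdot)$. Inequalities between vectors hold coordinatewise. Running times refer to an input that lists all $n$ slots and all orders, with numbers written in binary.

## 2 MAMD Services with Indivisible Orders

In this section, we formulate the finite market and give its continuum allocations a geometric form.

### 2.1 Supply/Demand Model Formulation

The supply profile is a nonzero vector $h$ of $n$ nonnegative integers. One portion of an MAMD service delivers one unit of power in any $r$ distinct slots of a window, which is an interval of slots.

An *order* $o$ asks for $l_o$ portions of a service with duration $r_o$ and window $W_o$. The power level $l_o$ is a positive integer, at most a public cap $L$. Consumer $i\in[m]$ has a finite list $O_i$ of orders with rational values $v_o\ge0$, and receives at most one of them. Let $O$ be the disjoint union of the lists, and put

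$$
H=\min\{h_t: h_t>0\},\qquad B=H/L .
$$

A *selection* is a vector $Y\in\{0,1\}^O$ with at most one order per consumer. It is *adequate* if the supply can deliver all selected portions. Equivalently, there are real numbers $x_{ot}\in[0,l_oY_o]$, zero outside $W_o$, with

$$
\sum_t x_{ot}=l_or_oY_o,\qquad \sum_o x_{ot}\le h_t. \tag{1}
$$

Indeed, a real solution gives an integer one by the integral flow theorem. We then list each slot $t$ exactly $x_{ot}$ times, in time order, and deal the list cyclically to the $l_o$ portions. Each portion gets $r_o$ distinct slots.

Put $g_{ot}=\min\{l_o,h_t\}\,\mathbb 1(t\in W_o)$. Let $\mathcal P$ be the polytope of vectors $y\ge0$ such that $\sum_{o\in O_i}y_o\le1$ for all $i$, and such that some $x$ satisfies

$$
0\le x_{ot}\le y_og_{ot},\qquad \sum_t x_{ot}=y_ol_or_o,\qquad \sum_o x_{ot}\le h_t. \tag{2}
$$

Every adequate selection belongs to $\mathcal P$. We define

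$$
\mathrm{OPT}=\max\{v\cdot Y: Y\text{ adequate}\},\qquad \mathrm{CONT}=\max_{y\in\mathcal P}v\cdot y .
$$

Suppose $B\ge1$, and replace each consumer by a unit mass of infinitesimal copies, of which a fraction $y_o$ receives order $o$. Then (2) is the flow form of the tensor condition of [1], and $\mathrm{CONT}$ is the welfare of the efficient continuum equilibrium. For $B<1$, the definition of $g_{ot}$ also prevents a copy from drawing more than $h_t$ in slot $t$.

If $y\in\mathcal P$ and $y_o>0$, then $o$ is adequate on its own, as we see by dividing (2) by $y_o$. When rounding a vector $y$, we discard all orders with $y_o=0$.

### 2.2 Supply/Demand Matching by Thresholds

The next lemma shows that one ranking of the slots serves all orders.

**Lemma 1.** *Given a rational $y\in\mathcal P$, one can compute in polynomial time numbers $u_o$ and $p_t$ such that $\xi_{ot}=\min\{1,[u_o-p_t]^+\}$ satisfies*

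$$
\sum_t g_{ot}\xi_{ot}=l_or_o,\qquad \sum_o y_og_{ot}\xi_{ot}\le h_t. \tag{3}
$$

*Proof.* Minimize $\sum x_{ot}^2/(2y_og_{ot})$ subject to (2), summing over the pairs with $g_{ot}>0$. The constraints are linear. Hence there are multipliers $u_o$ for the equalities and $p_t\ge0$ for the supply constraints. The optimal $x_{ot}$ minimizes

$$
\frac{x^2}{2y_og_{ot}}-(u_o-p_t)x
$$

over $[0,y_og_{ot}]$, so it equals $y_og_{ot}\xi_{ot}$. Convex quadratic programs can be solved exactly in polynomial time [21]. The multipliers then solve a linear system of equations and inequalities. ∎

By a *rectangle* we mean a set $W\times(-\infty,u]$, where $W$ is a window. We call $u$ its height. Give order $o$ the rectangle $R_o=W_o\times(-\infty,u_o]$. For $t\in W_o$,

$$
\xi_{ot}=\int_0^1\mathbb 1\big((t,p_t+\theta)\in R_o\big)\,d\theta. \tag{4}
$$

Thus, when $B\ge1$, the load in a slot with positive supply is an average of weighted rectangle counts. It suffices to control these counts at every point of the plane.

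## 3 Rounding a Divisible Demand

We give two randomized procedures that turn $y\in\mathcal P$ into an adequate selection. One is nearly lossless for large $B$, and the other works for every $B$. Both use the following covering property.

### 3.1 Covering Lists

For a finite family $F$ of rectangles and a point $z$, let $I(z)$ be the set of members containing $z$. Put

$$
b_j=3(j+1)(j+2)(j+3).
$$

**Lemma 2.** *Let the members of $F$ have masses $\mu_o\in(0,s]$. One can construct in polynomial time subsets of $F$, called lists, each with an integer level $j\ge0$, such that:*

1. *A list of level $j$ has mass at most $(j+3)s$.*
2. *For every $z$, the set $I(z)$ is contained in a list of some level $j$ with $js\le\mu(I(z))$.*
3. *If $n_j(o)$ counts the lists of level $j$ containing $o$, and $\Phi(o)=\sum_j n_j(o)/b_j$, then $\sum_o\mu_o\Phi(o)\le\mu(F)$.*

*Proof.* If $\mu(F)\le s$, take $F$ as the only list, with level zero. Assume now that $\mu(F)>s$.

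For an interval $\sigma$ of slots, call a rectangle *full* if its window contains $\sigma$. Call it *partial* if its window meets $\sigma$ without containing it. Partition the slots from left to right into slabs, making each slab as long as possible subject to its partial mass being at most $s$.

Adding the next slot to a nonfinal slab raises its partial mass above $s$. Each rectangle counted in this mass has a window boundary inside the slab or immediately after it. A window has two boundaries, so the number of slabs is at most $1+2\mu(F)/s\le3\mu(F)/s$.

In each slab, sort the full rectangles by decreasing height. Let $\kappa(o)$ be the mass preceding $o$ in this order. For each integer $0\le j\le\mu(F)/s$, form a list of level $j$ from the partial rectangles and the full rectangles with $\kappa(o)<(j+1)s$. Its mass is at most $s+(j+2)s$, which proves the first property.

The full rectangles containing a point $z$ of the slab form a prefix of the sorted order. If $o$ is the last of them, take $j=\lfloor\kappa(o)/s\rfloor$. If there are none, take $j=0$. This proves the second property.

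Finally, $\sum_o\mu_on_j(o)\le3(j+3)\mu(F)$. Divide by $b_j$ and use $\sum_{j\ge0}1/((j+1)(j+2))=1$ to obtain the third. ∎

### 3.2 Abundant Supply

We use Dudley's inequality in the following form [22, Theorem 8.1.6]. Let $(M_I)$ be indexed by a finite metric space with metric $d$, diameter $D$ and covering numbers $N(\cdot)$. Suppose that

$$
\mathbb E\,e^{\theta(M_I-M_{I'})}\le e^{\theta^2d(I,I')^2}\quad\text{for all real }\theta .
$$

Then, for a universal $C_0$ and every $w\ge0$, with probability at least $1-2e^{-w^2}$,

$$
\max_{I,I'}|M_I-M_{I'}|\le C_0\Big(\int_0^D\sqrt{\log N(x)}\,dx+wD\Big). \tag{5}
$$

The following lemma is the core of the paper.

**Lemma 3.** *There is a universal positive integer $K$ with the following property. Let rectangles with sizes $\lambda_o\in(1/2,1]$ be partitioned into groups of one or two. Let $\eta\le1$ be a power of $1/2$. A randomized polynomial-time procedure assigns signs $\zeta_o\in\{-1,+1\}$ such that:*

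1. *Each group has at most one positive sign.*
2. *$\mathbb E\zeta_o\ge-2\eta$ for every $o$.*
3. *In every outcome, $\sum_{o\in I(z)}\lambda_o\zeta_o\le2K/\eta$ for every point $z$.*

*Proof.* We make passes $k=0,1,\dots$ with parameters $\eta_k=2^k\eta$, ending with the pass in which $\eta_k=1$. Each pass handles the groups that are still unsigned.

Consider one pass, and write $\alpha=\eta_k$ and $s=\alpha^{-2}$. Apply Lemma 2 to the unsigned rectangles, with unit masses. Some group $e$ satisfies $\sum_{o\in e}\Phi(o)\le2$. Place it last, remove it, and repeat on the remaining family. This orders the groups. Let $F_e$ be the family from which $e$ was chosen, namely $e$ and its predecessors. Among the lists of $F_e$, at most $2b_j$ of level $j$ contain a member of $e$.

Process the groups in this order. Let $X(z)$ be the current sum of $\lambda_o\zeta_o$ over the rectangles that contain $z$ and have been signed in this pass. When a group is reached, call it *safe* if $X(z)\le K/\alpha-1$ at every point of its rectangles. Only polynomially many points need to be checked. Then act as follows.

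- With probability $\alpha$, give every member of the group the sign $-1$.
- Otherwise, if the group is safe, give its two members opposite signs uniformly at random. A single member gets a uniform sign.
- Otherwise, postpone the group to the next pass.

Only a safe group can increase $X(z)$, and by at most one. Hence $X(z)\le K/\alpha$ throughout. Summing over the passes proves the third property, and the first holds by construction.

It remains to show that, for a suitable $K$, each group is safe with probability at least $3/4$, whatever happened in earlier passes. Within the pass, set $\zeta_o=0$ for postponed rectangles. Whether or not its group is safe, $\zeta_o$ has conditional mean $-\alpha$ given the earlier groups.

Fix a group $e$, and take all sets $I(z)$ within $F_e$. For $I\subseteq F_e$, define

$$
M_I=\sum_{o\in I\setminus e}\lambda_o(\zeta_o+\alpha).
$$

The difference $M_I-M_{I'}$ is a sum of martingale differences, one for each group. A group with $q\le2$ members in $I\triangle I'$ contributes a term whose range has length at most $2q$. Since $q^2/2\le q$, Hoeffding's lemma gives

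$$
\mathbb E\,e^{\theta(M_I-M_{I'})}\le e^{\theta^2|I\triangle I'|}.
$$

So (5) applies with $d(I,I')=\sqrt{|I\triangle I'|}$.

Fix a list $\Lambda$ of level $j$, and let $A=(j+3)s\ge|\Lambda|$. Consider the sets $I(z)\cap\Lambda$, which include the empty set. Their diameter is at most $\sqrt A$. Each is the intersection of three prefixes of $\Lambda$: one in increasing order of arrival, one in decreasing order of deadline, and one in decreasing order of height.

For $0<\gamma\le1$, classify these sets by the three prefix lengths, each rounded down to a multiple of $\gamma^2A/3$. Two sets in one class differ in at most $\gamma^2A$ members. Therefore

$$
N(\gamma\sqrt A)\le(1+3/\gamma^2)^3 .
$$

The integral in (5) is thus $O(\sqrt A)$. For a universal $C_1$, with probability at least $1-2e^{-w^2}$,

$$
\max_z M_{I(z)\cap\Lambda}\le C_1(1+w)\sqrt{j+3}\,/\alpha. \tag{6}
$$

Define $w_j$ by

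$$
4b_je^{-w_j^2}=\frac1{4(j+1)(j+2)},
$$

so that $w_j=O(\sqrt{\log(j+2)})$. By a union bound, with probability at least $3/4$, inequality (6) holds with $w=w_j$ for every level $j$ and every list of that level containing a member of $e$.

Assume this event, and let $z$ lie in a rectangle of $e$. By Lemma 2, $I(z)$ is contained in one of these lists, of a level $j$ with $|I(z)|\ge js$. When $e$ is reached,

$$
\begin{aligned}
X(z)&=M_{I(z)}-\alpha\sum_{o\in I(z)\setminus e}\lambda_o\\
&\le\frac{C_1(1+w_j)\sqrt{j+3}}{\alpha}-\frac{\alpha(js-2)}2\\
&=\frac{C_1(1+w_j)\sqrt{j+3}-j/2}{\alpha}+\alpha .
\end{aligned}
$$

The last numerator is bounded above uniformly in $j$. Choose $K$ to exceed its supremum by at least two. Then $X(z)\le K/\alpha-1$, and $e$ is safe.

A group therefore reaches pass $k$ with probability at most $4^{-k}$. Given that it does, the pass contributes $-\eta_k$ to the expected sign of each member. The last pass signs every remaining group. Hence

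$$
\mathbb E\zeta_o\ge-\sum_k4^{-k}2^k\eta\ge-2\eta. \qquad∎
$$

We now apply this lemma to the binary digits of a fractional demand.

**Lemma 4.** *Let $y\ge0$ be rational, with $\sum_{o\in O_i}y_o\le1$ for all $i$. Let each order have a rectangle, and let $\varepsilon\in(0,1]$ be rational. A randomized polynomial-time procedure finds a selection $Y$ such that $\mathbb EY\ge(1-6\varepsilon)y$ and, in every outcome,*

$$
\sum_{o\in I(z)}l_o(Y_o-y_o)\le\frac{20KL}{\varepsilon}\quad\text{for every }z. \tag{7}
$$

*Proof.* First round $y$ down to multiples of $2^{-k_0}$, losing at most a fraction $\varepsilon$ of each coordinate. A polynomially bounded $k_0$ suffices.

Put order $o$ in layer $q\ge0$ if $2^{-q-1}L<l_o\le2^{-q}L$, and let $\lambda_o=2^ql_o/L\in(1/2,1]$. Move each layer to its own copy of the time axis, and place these copies side by side. A point of the original plane corresponds to one point in each layer.

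For $k=k_0,\dots,1$, let $\delta=2^{-k}$. Consider the orders whose current coordinate is an odd multiple of $\delta$. Pair them within each consumer, leaving at most one single order per consumer. Apply Lemma 3 with $\eta=\eta^{(k)}$, the largest power of $1/2$ not exceeding $\varepsilon2^{-k/2}$. Add $\delta\zeta_o$ to each of these coordinates.

All coordinates become nonnegative multiples of $2\delta$. A pair does not increase its consumer's total. A single order is left only when that total is an odd multiple of $\delta$, and hence at most $1-\delta$. So every total stays at most one, and the final vector is a selection.

A coordinate that moves at step $k$ is at least $\delta$ beforehand. Its conditional expectation thus falls by at most a fraction $2\eta^{(k)}$. Since $\sum_{k\ge1}2^{-k/2}<5/2$, the total relative loss is at most $\varepsilon+5\varepsilon$.

At any point of the original plane, step $k$ increases the weighted count by at most

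$$
\sum_{q\ge0}2^{-q}L\cdot\delta\cdot\frac{2K}{\eta^{(k)}}\le\frac{8KL}{\varepsilon}\,2^{-k/2}.
$$

Summing over $k$ proves (7). ∎

**Proposition 5.** *Let $\varepsilon\in(0,1)$ be rational with $\varepsilon^2B\ge20K$. For rational $y\in\mathcal P$, a randomized polynomial-time procedure finds an adequate selection with $\mathbb EY\ge(1-7\varepsilon)y$.*

*Proof.* Compute the thresholds of Lemma 1 for $y$. Apply Lemma 4 to $(1-\varepsilon)y$ and the rectangles $R_o$. This gives the bound on $\mathbb EY$.

Deliver $x_{ot}=Y_og_{ot}\xi_{ot}$. By (3), each selected order receives its full energy. Nothing is delivered when $h_t=0$. When $h_t>0$, we have $g_{ot}=l_o$ for $t\in W_o$, because $B\ge1$. Integrating (7) as in (4) gives

$$
\sum_ox_{ot}\le(1-\varepsilon)h_t+\frac{20KL}{\varepsilon}\le(1-\varepsilon)h_t+\varepsilon H\le h_t .
$$

Thus (1) holds. ∎

### 3.3 Arbitrary Supply

When a slot can hold only one order, there is no room for an additive error. We then split each delivery into two parts. The part that an order uses heavily is reserved outright. The remainder is doubled, so that half of it may be lost. Put

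$$
N_B=2+\big\lceil\log_2\max\{1,1/B\}\big\rceil,\qquad\beta=2^{-71}.
$$

**Proposition 6.** *For every $B>0$ and rational $y\in\mathcal P$, a randomized polynomial-time procedure finds an adequate selection with $\mathbb EY\ge\beta y/(2N_B)$.*

*Proof.* Divide the orders into $N_B$ classes. Class zero contains the orders with $l_o\le H/2$, and has scale $S=H$. Class $q\ge1$ has scale $S=2^{q-1}H$ and contains the orders with $S/2<l_o\le S$. Choose one class uniformly at random and discard the others. Ignore slots with zero supply, and put $c_t=\max\{h_t,S\}$.

For $t\in W_o$, call $o$ *rigid* at $t$ if $\xi_{ot}\ge1/4$, and *loose* otherwise. The order is rigid at $t$ exactly when $z_t=(t,p_t)$ lies in the rectangle $W_o\times(-\infty,u_o-1/4]$. Give this rectangle mass $\mu_o=y_ol_o/S\le1$. For $t\in W_o$ we have $l_o/c_t\le g_{ot}/h_t$. Hence (3) implies

$$
\mu(I(z_t))\le4c_t/S. \tag{8}
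$$

Apply Lemma 2 with $s=1$. Some order has $\Phi(o)\le1$. Place it last, remove it, and repeat. In the family consisting of $o$ and its predecessors, $o$ then belongs to at most $b_j$ lists of level $j$.

Independently, let each consumer draw one of its orders or nothing, drawing $o$ with probability $\beta y_o$. The tentative use of a drawn order is $f_{ot}=g_{ot}$ at its rigid slots and $f_{ot}=2g_{ot}\xi_{ot}$ at its loose slots. A slot is *clear* if its total tentative use is at most $h_t$. Select a drawn order $o$ if it passes both of the following tests.

- **(T1)** At each rigid slot $t$ of $o$, the drawn predecessors of $o$ that are rigid at $t$ have total power level at most $c_t/4$.
- **(T2)** The clear slots carry at least half of the sum of $g_{ot}\xi_{ot}$ over the loose slots of $o$.

Give each selected order its tentative use at its rigid slots and at its clear loose slots. By (T2) and (3), it receives at least $l_or_o$, and any surplus can be discarded. Clear slots are not overloaded.

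At a slot that is not clear, only rigid orders are served. Apply (T1) to the last of them. In class zero, $c_t=h_t$, and the load is at most $h_t/4+h_t/2$. In another class, a lone order uses at most $h_t$. If there are several orders, then $c_t/4>S/2$. So $c_t=h_t>2S$, and the load is at most $h_t/4+S\le h_t$. The selection is therefore adequate.

Now condition on $o$ being drawn. Every order $o'$ satisfies $f_{o't}\le4g_{o't}\xi_{o't}$. The expected tentative use of the other consumers in slot $t$ is thus at most $4\beta h_t$. At a loose slot, $f_{ot}\le h_t/2$, so that slot fails to be clear with probability at most $8\beta$. By Markov's inequality, (T2) fails with probability at most $16\beta<1/4$.

Suppose (T1) fails at $t$. By Lemma 2 and (8), the orders concerned lie, together with $o$, in a list of level $j\le4c_t/S$. Let $Z$ be the sum of $l_{o'}/S$ over the drawn orders $o'\ne o$ in that list. Since $c_t\ge S$,

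$$
Z>\frac{c_t}{4S}\ge\max\Big\{\frac j{16},\frac14\Big\}\ge\frac{j+4}{32}.
$$

For a fixed list of level $j$, the variable $Z$ is a sum of independent terms in $[0,1]$, one per consumer. Its mean is at most $\beta(j+3)$. The Chernoff bound gives

$$
\Pr\Big(Z\ge\frac{j+4}{32}\Big)\le(32e\beta)^{(j+4)/32}\le4^{-(j+4)} .
$$

Thus (T1) fails with probability at most $\sum_jb_j4^{-(j+4)}=2/9$. A drawn order is selected with probability at least $1/2$, which proves the claim. ∎

## 4 A Forward Market Implementation

We now turn the two procedures into a market. As in [1], the supply is free and known before contracts are signed, so social welfare is the total value of the orders served.

### 4.1 Social Welfare Maximization

We use the decomposition theorem of Carr and Vempala [18], in the packing form of Lavi and Swamy [19]. Let $\mathcal Z\subseteq\{0,1\}^O$ be closed downward, let $y\ge0$ be rational, and let $\rho\in(0,1]$ be rational. Suppose an oracle returns, for each rational $w\ge0$, a vector $Y\in\mathcal Z$ with $w\cdot Y\ge\rho\,w\cdot y$. Then $\rho y$ can be written as a convex combination of polynomially many members of $\mathcal Z$, using polynomial time and polynomially many oracle calls.

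**Theorem 7.** *There are universal constants $c,C>0$ and a rational factor $\rho(B)\in(0,1]$ satisfying*

$$
\rho(B)\ge
\begin{cases}
\max\{c,\ 1-C/\sqrt B\},&B\ge1,\\[2pt]
c/\log_2(2/B),&B<1,
\end{cases}
$$

*with the following property. For every market and every rational $y\in\mathcal P$, there is a lottery over adequate selections with*

$$
\mathbb EY=\rho(B)\,y .
$$

*The lottery can be computed in expected polynomial time. In particular, $\mathrm{OPT}\ge\rho(B)\,\mathrm{CONT}$.*

*Proof.* Let $\varepsilon$ be the smallest integer power of two with $\varepsilon^2B\ge20K$. Define

$$
\rho=\max\{1-8\varepsilon,\ \beta/(4N_B)\}.
$$

This has the stated bounds, since $\varepsilon\le2\sqrt{20K/B}$, $N_B=2$ for $B\ge1$, and $N_B\le3\log_2(2/B)$ for $B<1$.

We construct the oracle, using only orders with $y_o>0$. Each of them is adequate on its own.

If $B\ge m$, every positive supply is at least $mL$, so every selection of these orders is adequate. Give each consumer its order of largest weight. Then $w\cdot Y\ge w\cdot y$.

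Assume $B<m$. If some order has $w_o\ge w\cdot y$, return that order alone. Otherwise every selection has weight at most $m\,w\cdot y$. According to which term defines $\rho$, Proposition 5 or Proposition 6 gives

$$
\mathbb E[w\cdot Y]\ge(\rho+\tau)\,w\cdot y,
$$

with $\tau=\varepsilon\ge1/\sqrt m$ or $\tau=\beta/(4N_B)$. A run therefore satisfies $w\cdot Y\ge\rho\,w\cdot y$ with probability at least $\tau/m$. Repeat until this happens. The oracle is always correct and takes expected polynomial time, so the decomposition theorem applies. ∎

For $B\ge1$, take $y$ to be an efficient continuum equilibrium allocation. Theorem 7 reproduces it in the finite market, up to a rationing probability $1-\rho(B)$ that is the same for every consumer and every order. Each selected order is delivered in full, and no reserve is used.

### 4.2 Truthful Bidding

Finitely many consumers need not behave as price takers. Suppose they are risk neutral and have quasi-linear utilities. Each reports a list of orders and their values, and unlisted orders have value zero. The profile $h$ and the cap $L$ are public. A mechanism is *truthful in expectation* if a truthful report maximizes each consumer's expected utility, whatever the others report.

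**Theorem 8.** *There is a truthful-in-expectation mechanism that runs in expected polynomial time and always produces an adequate selection. Truthful consumers have nonnegative expected utility, and under truthful reports the expected welfare is $\rho(B)\,\mathrm{CONT}\ge\rho(B)\,\mathrm{OPT}$.*

*Proof.* We follow [19]. Define $\mathcal P$ over all possible orders with power level at most $L$, so that it does not depend on the reports. Let $y$ maximize the reported welfare over $\mathcal P$. We may take $y$ to be supported on listed orders, and find it by linear programming.

Let $V_{-i}$ be the maximum reported welfare of the consumers other than $i$ over $\mathcal P$. Let $V_{-i}(y)$ be their reported welfare at $y$. Draw a selection from the lottery of Theorem 7, and charge consumer $i$ the amount $\rho(B)\,(V_{-i}-V_{-i}(y))\ge0$. Its expected utility, in terms of its true values, is

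$$
\rho(B)\Big(\sum_{o\in O_i}v_oy_o+V_{-i}(y)-V_{-i}\Big).
$$

Neither $\rho(B)$ nor $V_{-i}$ depends on its report. A truthful report makes $y$ maximize the remaining sum over $\mathcal P$, and this maximum is at least $V_{-i}$. The welfare claim follows from $\mathbb EY=\rho(B)y$. ∎

## 5 Worst-Case Markets

We show that the dependence on $B$ in Theorem 7 has the right order. The idea is to nest $B$ copies of a small market that cannot be filled exactly. The filling errors then accumulate like a random walk.

A *gadget* has $N$ slots and a set of jobs. Each job has a length and a list of intervals of that length, and the lengths of the jobs sum to $N$. We call it a *$k$-gadget* if each slot can be covered by at most $k$ jobs. It is *$\delta$-defective* if every choice of at most one interval per job, with overlaps allowed, leaves at least $\delta N$ slots uncovered.

For an integer $B\ge1$, the *nested market* of a gadget has $n=N^B$ slots, supply $B$ in every slot, and $L=1$. For each $j\in[B]$, divide the horizon into $N^{j-1}$ equal cells. In each cell, place a copy of the gadget stretched by the factor $N^{B-j}$. We say that this copy has depth $j$.

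Each job of each copy is a consumer. Each of its intervals is an order of power one, whose window is that interval and whose duration and value equal its length. Welfare is thus the total energy delivered, which is at most $Bn$.

**Lemma 9.** *The nested market of a $\delta$-defective $k$-gadget satisfies*

$$
\mathrm{OPT}\le\Big(1-\frac{\delta^{3/2}}{23k^2\sqrt B}\Big)Bn .
$$

*Proof.* Fix an adequate selection. Choose a slot uniformly at random, and reveal its $B$ digits in base $N$, starting with the most significant. Let $X_j$ count the selected orders of depth $j$ that cover this slot. It is determined by the first $j$ digits.

Put $D_j=1-X_j\in[1-k,1]$, and let $\nu_j$ be its conditional mean given the first $j-1$ digits. Since the job lengths sum to $N$, we have $\nu_j\in[0,1]$. By defectiveness, $D_j=1$ with conditional probability at least $\delta$.

Define $M=\sum_j(D_j-\nu_j)$ and $a=\mathbb E\sum_j\nu_j$. The welfare of the selection is $(B-a)n$. Adequacy gives $\sum_jD_j\ge0$, so $M\ge-\sum_j\nu_j$. As $\mathbb EM=0$,

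$$
\mathbb E|M|=2\,\mathbb E[-M]^+\le2a .
$$

The conditional variance of $D_j$ is at least $\delta(1-\nu_j)^2\ge\delta(1-2\nu_j)$. Hence

$$
\mathbb EM^2\ge\delta(B-2a).
$$

The martingale differences have absolute value at most $k$. Integrating Azuma's tail bound gives $\mathbb EM^4\le16k^4B^2$.

If $a\ge B/4$, the claim holds. Otherwise $\mathbb EM^2\ge\delta B/2$, and Hölder's inequality gives

$$
2a\ge\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge\frac{(\delta B/2)^{3/2}}{4k^2B}.
$$

Thus $a\ge\delta^{3/2}\sqrt B/(23k^2)$. ∎

For the hardness statement we use Petrank's theorem [23]. An instance of three-dimensional matching has three sets of $q$ elements and a family of triples, each with one element from each set. There are constants $k$ and $\gamma>0$ such that, even when every element lies in at most $k$ triples, it is NP-hard to distinguish the following two cases:

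- there are $q$ disjoint triples;
- there are at most $(1-\gamma)q$ disjoint triples.

**Theorem 10.** *There is a universal $c'>0$ such that the following statements hold.*

1. *For every integer $B\ge1$, there is a market with $L=1$, constant supply $B$ and $4^B$ slots in which $\mathrm{OPT}\le(1-c'/\sqrt B)\,\mathrm{CONT}$.*
2. *For every fixed integer $B\ge1$, among markets with $L=1$ and constant supply $B$, it is NP-hard to distinguish $\mathrm{OPT}=Bn$ from $\mathrm{OPT}\le(1-c'/\sqrt B)Bn$.*
3. *For $B=2^{-q}$ with an integer $q\ge1$, there is a market in which $\mathrm{OPT}\le2\,\mathrm{CONT}/\log_2(2/B)$.*

*Proof.* (1) Take four slots and three jobs. The first job may use $\{1,2\}$ or $\{3,4\}$. The second may use slot 1 or 2, and the third may use slot 3 or 4. Whatever the first job does, one half of the horizon is left to a single job of length one. So this is a $1/4$-defective 2-gadget.

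Giving every interval the fraction $1/2$ covers each slot exactly once. Doing so in every copy shows that $\mathrm{CONT}=Bn$ in the nested market. Lemma 9 completes the argument.

(2) Take an instance from Petrank's theorem. We may assume that every element lies in some triple, since otherwise the first case is impossible. The following gadget uses the filler jobs of Lenstra, Shmoys and Tardos [24].

Give each triple a block of three consecutive slots, labeled by its elements. An element lying in $d$ triples gets $d-1$ jobs of length one, each of which may use any slot with that label. Each element of the first set also gets one job of length three, which may use the block of any triple containing it. The lengths sum to the number $N\le3kq$ of slots, and this is a $k$-gadget.

If there are $q$ disjoint triples, the long jobs take their blocks and the short jobs fill all other slots. Using this choice in every copy gives $\mathrm{OPT}=Bn$.

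In the other case, suppose the long jobs choose $q'\le q$ triples, and these miss $w$ elements. Each missed element has an uncovered slot, because only $d-1$ jobs are available for its $d$ slots. Deleting at most $3q'-(3q-w)$ of the chosen triples removes all repeated elements. This leaves at least

$$
3q-2q'-w\ge q-w
$$

disjoint triples, so $w\ge\gamma q$. The gadget is therefore $\gamma/(3k)$-defective, and Lemma 9 applies. For fixed $B$, the nested market has polynomial size.

(3) We use the staircase example of [25]. Number the slots $0,\dots,q$, and let $h_t=2^t$ and $L=2^q$. Consumer $t$ has one order, of value one and power level $2^t$, which occupies every slot from $t$ to $q$. Any two orders overload the slot at which the later one starts, so $\mathrm{OPT}=1$. The vector $y=(1/2,\dots,1/2)$ belongs to $\mathcal P$. Hence $\mathrm{CONT}\ge(q+1)/2=\tfrac12\log_2(2/B)$. ∎

The second statement also restricts randomized algorithms. If one achieved an expected loss of at most $c'/(2\sqrt B)$ in expected polynomial time, Markov's inequality would let it distinguish the two cases, giving NP = RP. Under the assumption NP ≠ RP, the loss in Theorem 8 is therefore optimal up to a constant factor for integers $B\ge1$, even among algorithms that ignore incentives.

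## 6 Conclusions and Future Work

In this paper, we have determined the order of the worst-case welfare loss caused by indivisible MAMD orders. When every positive supply accommodates at least $B\ge1$ orders of the largest power level, the loss is a fraction $\Theta(1/\sqrt B)$ of the continuum welfare, and a constant fraction of that welfare is always retained. A truthful-in-expectation mechanism attains these guarantees for every known supply profile and every horizon.

Several questions remain. Our lower bounds for $B\ge1$ use horizons exponential in $B$ and consumers with alternative windows, so they do not rule out faster rates for short horizons or single-minded consumers. For $B<1$, the logarithmic factor is tight relative to the continuum, but a better approximation of $\mathrm{OPT}$ may exist. It would also be useful to obtain moderate constants, to achieve truthfulness without risk neutrality, and to allow the supply to be revealed after the contracts are signed.

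## References

[1] Y. Mo, W. Chen, L. Qiu and P. Varaiya, "Market implementation of multiple-arrival multiple-deadline differentiated energy services," arXiv:1906.02904, 2019.

[2] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Duration-differentiated services in electricity," arXiv:1404.1112, 2014.

[3] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Duration-differentiated energy services with a continuum of loads," *IEEE Trans. Control of Network Systems*, 2016.

[4] W. Chen, L. Qiu and P. Varaiya, "Duration-deadline jointly differentiated energy services," *Proc. IEEE CDC*, 2015.

[5] M. de Weerdt, M. Albert and V. Conitzer, "Complexity of scheduling charging in the smart grid," arXiv:1709.07480, 2017.

[6] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, 1969.

[7] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

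[8] N. Jain, I. Menache, J. Naor and J. Yaniv, "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters," *ACM Trans. Parallel Computing*, 2015.

[9] B. Kalyanasundaram and K. Pruhs, "Eliminating migration in multi-processor scheduling," *J. Algorithms*, 2001.

[10] C. Chekuri, M. Mydlarz and F. B. Shepherd, "Multicommodity demand flow in a tree and packing integer programs," *ACM Trans. Algorithms*, 2007.

[11] S. Im, S. Li and B. Moseley, "Breaking $1-1/e$ barrier for nonpreemptive throughput maximization," *SIAM J. Discrete Mathematics*, 2020.

[12] S. Chawla, N. R. Devanur, A. E. Holroyd, A. Karlin, J. Martin and B. Sivan, "Stability of service under time-of-use pricing," *Proc. STOC*, 2017.

[13] J. Matoušek, "Reporting points in halfspaces," *Computational Geometry*, 1992.

[14] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," *Proc. STOC*, 2010.

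[15] A. Ene, S. Har-Peled and B. Raichel, "Geometric packing under nonuniform constraints," *SIAM J. Computing*, 2017.

[16] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combinatorics*, 1986.

[17] J. Spencer, "Six standard deviations suffice," *Trans. American Mathematical Society*, 1985.

[18] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, 2002.

[19] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, 2011.

[20] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *J. ACM*, 2006.

[21] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, 1980.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

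[23] E. Petrank, "The hardness of approximation: gap location," *Computational Complexity*, 1994.

[24] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, 1990.

[25] A. Chakrabarti, C. Chekuri, A. Gupta and A. Kumar, "Approximation algorithms for the unsplittable flow problem," *Algorithmica*, 2007.
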